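\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\sidx}[1]{\llbracket #1\rrbracket}
\newcommand{\e}{\mathbf{e}}

\title{Piecewise linear functions on grid triangulations:\\
A short proof and a smaller formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Huchette and Vielma:
every triangulation of a $d_1\times d_2$ grid into half-cells has an ideal
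independent branching formulation of depth
$\lceil\log_2 d_1\rceil+\lceil\log_2 d_2\rceil+6$. The original proof builds
the last six levels by an algorithm and verifies them by a case analysis. We
use six fixed residue classes of grid points, and verify them by one
application of the triangle inequality. The same argument makes one of the
other levels redundant, which lowers the constant from $6$ to $5$.
\end{abstract}

\section{Introduction}

Divide a rectangle into $d_1\times d_2$ cells, cut each cell along either of
its diagonals, and let $f$ be a continuous function that is affine on each of
the resulting triangles. Such functions are a standard way to approximate a
nonlinear term in two variables. To place $f$ in a mixed-integer program, one
must model the choice of a triangle, preferably with few integer variables and
a tight linear programming (LP) relaxation. \citet{VAN} survey the classical
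ways to do so.

\citet{VN} introduced \emph{independent branching} formulations, which make
this choice through a list of two-way decisions. The number of decisions is the
\emph{depth}. For the Union Jack triangulation they obtained depth
$\lceil\log_2d_1\rceil+\lceil\log_2d_2\rceil+1$. \citet{HV19} identified these
formulations with biclique covers of a conflict graph, and handled all grid
triangulations with additive constant $9$. \citet[Theorem~1]{HV23} then reduced
the constant to $6$, the best value that we know of. Biclique covers have since
been applied to piecewise linear relaxations \citep{LHH} and to more general
triangulations \citep{DK}.

The difficulty in the theorem lies in covering the unused diagonals of the
cells. \citet{HV23} sort these diagonals by direction and group the lines that
carry them modulo $3$. An algorithm walks along each line and alternates the
way it assigns endpoints to two sets. A case analysis over pairs of loop
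iterations shows that these sets form bicliques, and a reflection treats the
second direction. This paper removes all of those steps. Its contributions are
as follows.

\begin{enumerate}
\item \textbf{For the constant six: A proof by parity.}
Every diagonal has an endpoint in an even row, and the even rows split into six
classes within which points are at least $3$ apart. In
Section~\ref{sec:bivariate} we pair each class with its common neighborhood in
the conflict graph. These pairs are bicliques by definition, and they cover the
unused diagonals by the triangle inequality (Lemma~\ref{lem:six}).

\item \textbf{For every grid triangulation: One level fewer.}
The same six bicliques do the work of one of the logarithmic levels, so depth
$\lceil\log_2d_1\rceil+\lceil\log_2d_2\rceil+5$ suffices
(Theorem~\ref{thm:main}).

\item \textbf{For the companion results: Direct proofs.}
We also reprove the zig-zag formulations of \citet{HV23}
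(Appendix~\ref{app:zigzag}) and their theorem on intersecting formulations
(Section~\ref{sec:intersection}). The latter needs a hypothesis that its
original proof uses tacitly (Appendix~\ref{app:example}).
Theorem~\ref{thm:main} depends on none of this material.
\end{enumerate}

The closest earlier argument is the nine-level construction of
\citet[Section~8.4.1 of the arXiv version]{HV19}, which merges the stars
centered on each coset of $3\bbZ^2$. The idea of merging stars with
well-separated centers is theirs. We add two observations: centers are needed
only in alternate rows, and the full common neighborhood covers useful distant
pairs as well. Lemmas~\ref{lem:ideal} and~\ref{lem:sign} and
Proposition~\ref{prop:cover} are versions of known facts, for which the
original proof cites earlier work. We prove them here, so that no outside
result is needed.

\section{Piecewise linear functions and ideal formulations}

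Write $\sidx{r}=\{1,\dots,r\}$. For a finite set $V$, let
$\Delta^V=\{\lambda\in\bbR^V_{\ge0}:\sum_v\lambda_v=1\}$, with vertices $\e^v$.
For $S\subseteq V$, put $\lambda(S)=\sum_{v\in S}\lambda_v$ and
$P(S)=\{\lambda\in\Delta^V:\supp(\lambda)\subseteq S\}$.

Suppose that $\calT$ lists the vertex sets of the pieces on which $f$ is
affine, and that $V$ is their union. The graph of $f$ consists of the points
$\sum_v\lambda_v(v,f(v))$ for which
\begin{equation}\label{eq:cdc}
\lambda\in\bigcup_{T\in\calT}P(T).
\end{equation}
It therefore suffices to model \eqref{eq:cdc}, which \citet{HV19} call a
\emph{combinatorial disjunctive constraint}. A \emph{formulation} is a linear
system in $(\lambda,y)$ whose solutions with $y$ integral project onto the set
in \eqref{eq:cdc}. It is \emph{ideal} if $y$ is integral at every extreme point
of the LP relaxation.

One observation will supply idealness. Its conclusion for independent branching
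formulations is due to \citet{VN}; see also \citet{VAN}.

\begin{lemma}\label{lem:ideal}
Take vectors $a^v\le b^v$ in $\bbZ^r$ for each $v\in V$. Every extreme point of
\[
R=\Bigl\{(\lambda,y)\in\Delta^V\times\bbR^r:
\sum\nolimits_v\lambda_va^v\le y\le\sum\nolimits_v\lambda_vb^v\Bigr\}
\]
is an integer vector.
\end{lemma}

\begin{proof}
At an extreme point each $y_k$ equals one of its two bounds, since otherwise it
could be moved in both directions. Let $c^v_k=a^v_k$ if it equals the lower
bound, and $c^v_k=b^v_k$ otherwise. Then $(\lambda,y)=\sum_v\lambda_v(\e^v,c^v)$
is a convex combination of integer points of $R$. Being extreme, it is one of
them.
\end{proof}

\section{A sign rule for univariate piecewise linear functions}

For a univariate function with breakpoints $0,\dots,d$, constraint
\eqref{eq:cdc} is the SOS2 constraint of \citet{BT}: no two indices in the
support may differ by $2$ or more. Logarithmically many sign tests detect all
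such pairs. Put
\[
s_k(x)=\cos(\pi x/2^k),\qquad k\ge1.
\]
The zeros of $s_k$ are the odd multiples of $2^{k-1}$, and $s_k$ changes sign
at each of them.

\begin{lemma}\label{lem:sign}
Let $r=\lceil\log_2d\rceil$. Integers $0\le x<x'\le d$ satisfy $x'-x\ge2$ if
and only if $s_k(x)s_k(x')<0$ for some $k\in\sidx{r}$.
\end{lemma}

\begin{proof}
Opposite signs force a zero of $s_k$, and hence an integer, strictly between
$x$ and $x'$. Conversely, among the integers strictly between $x$ and $x'$,
choose $z$ divisible by the highest power of two, say $2^{k-1}$. Then $k\le r$
because $0<z<2^r$. The numbers $z\pm2^{k-1}$ are multiples of $2^k$, so the
choice of $z$ gives
\[
z-2^{k-1}\le x<z<x'\le z+2^{k-1}.
\]
Thus $z$ is the only zero of $s_k$ in $[x,x']$, and $s_k(x)s_k(x')<0$.
\end{proof}

These sign patterns are a closed form for the binary reflected Gray code
construction of \citet{VN}. The choice of $z$ is an instance of the edge
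ranking property used by \citet[Section~5.2]{LHH}.

\section{Biclique covers for bivariate piecewise linear functions}
\label{sec:bivariate}

Fix integers $d_1,d_2\ge1$ and put $r_i=\lceil\log_2d_i\rceil$. We number grid
points from zero, so that $V=\{0,\dots,d_1\}\times\{0,\dots,d_2\}$. The
\emph{row} of $v\in V$ is $v_2$, and distances are measured in the norm
$\|\cdot\|_\infty$.

\begin{definition}
A \emph{grid triangulation} is a family $\calT$ of three-element subsets of
$V$, each of diameter $1$, whose convex hulls cover $\Conv(V)$ and have
disjoint interiors.
\end{definition}

Each triangle is half of a unit cell. A grid triangulation therefore cuts every
cell along exactly one of its two diagonals.

\subsection{From biclique covers to formulations}

\begin{definition}
The \emph{conflict graph} $(V,E)$ of $\calT$ joins two distinct points when no
$T\in\calT$ contains both. A \emph{biclique} is a pair $(A,B)$ of disjoint,
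possibly empty, subsets of $V$ with $\{u,v\}\in E$ for all $u\in A$ and
$v\in B$; it \emph{covers} these edges. A \emph{biclique cover} is a family of
bicliques, called \emph{levels}, that together cover $E$.
\end{definition}

For a grid triangulation, $E$ consists of all pairs at distance at least $2$,
together with the unused diagonal of each cell.

\begin{proposition}[\citealp{HV19}]\label{prop:cover}
Let $\{(A^k,B^k)\}_{k=1}^r$ be a biclique cover of the conflict graph of a grid
triangulation $\calT$. Then
\begin{equation}\label{eq:ib}
\lambda(A^k)\le y_k\le1-\lambda(B^k)\quad\forall k\in\sidx{r},
\qquad(\lambda,y)\in\Delta^V\times\{0,1\}^r
\end{equation}
is an ideal formulation of \eqref{eq:cdc}. It is called an \emph{independent
branching formulation of depth $r$}.
\end{proposition}

\begin{proof}
A feasible binary $y_k$ exists exactly when $\lambda(A^k)=0$ or
$\lambda(B^k)=0$. Hence $\lambda$ extends to a solution of \eqref{eq:ib}
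exactly when its support contains no edge of $E$. A subset of a triangle
contains no edge. Conversely, a set containing no edge has diameter at most
$1$, so it lies in a cell. It omits an end of that cell's unused diagonal, and
the other three corners form a triangle of $\calT$. This proves validity.

Idealness follows from Lemma~\ref{lem:ideal}, with $a^v_k$ the indicator of
$v\in A^k$ and $b^v_k$ the indicator of $v\notin B^k$.
\end{proof}

\subsection{Six residue classes for triangle selection}

Every set $S\subseteq V$ forms a biclique with its common neighborhood
\[
N(S)=\{v\in V:\{w,v\}\in E\text{ for all }w\in S\}.
\]
We use the bicliques $(S,N(S))$ given by the six sets
\begin{equation}\label{eq:classes}
S_{a,b}=\{u\in V:u_1\equiv a\ (\mathrm{mod}\ 3),\ \
u_2\equiv b\ (\mathrm{mod}\ 4)\},
\qquad a\in\{0,1,2\},\ b\in\{0,2\}.
\end{equation}
These sets do not depend on $\calT$. They partition the even rows, and distinct
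points of the same set are at distance at least $3$; see
Figure~\ref{fig:classes}.

\begin{figure}[ht]
\[
\begin{array}{r|ccccccc}
\text{row }4&\mathsf{a}&\mathsf{b}&\mathsf{c}&\mathsf{a}&\mathsf{b}&\mathsf{c}&\mathsf{a}\\
\text{row }3&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
\text{row }2&\mathsf{d}&\mathsf{e}&\mathsf{f}&\mathsf{d}&\mathsf{e}&\mathsf{f}&\mathsf{d}\\
\text{row }1&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
\text{row }0&\mathsf{a}&\mathsf{b}&\mathsf{c}&\mathsf{a}&\mathsf{b}&\mathsf{c}&\mathsf{a}
\end{array}
\]
\caption{The six classes for $d_1=6$ and $d_2=4$. Every diagonal has a lettered
end, and no $3\times3$ block of points repeats a letter.}
\label{fig:classes}
\end{figure}

\begin{lemma}\label{lem:six}
The six bicliques $(S_{a,b},N(S_{a,b}))$ cover every unused diagonal.
\end{lemma}

\begin{proof}
An unused diagonal $\{u,v\}\in E$ joins consecutive rows, so one end, say $u$,
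lies in one of the six classes $S$. Every other $w\in S$ satisfies
\[
\|w-v\|_\infty\ge\|w-u\|_\infty-\|u-v\|_\infty\ge3-1=2,
\]
so $\{w,v\}\in E$ as well. Hence $v\in N(S)$.
\end{proof}

The first assertion below is Theorem~1 of \citet{HV23}.

\begin{theorem}\label{thm:main}
Every grid triangulation with $d_1\times d_2$ cells has an ideal independent
branching formulation of depth
$\lceil\log_2d_1\rceil+\lceil\log_2d_2\rceil+6$. It also has one of depth
$\lceil\log_2d_1\rceil+\lceil\log_2d_2\rceil+5$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sign}, the $r_1+r_2$ pairs
\begin{equation}\label{eq:axis}
\bigl(\{v\in V:s_k(v_i)>0\},\ \{v\in V:s_k(v_i)<0\}\bigr),
\qquad i\in\{1,2\},\ k\in\sidx{r_i},
\end{equation}
are bicliques that cover all pairs of points at distance at least $2$. The six
bicliques of Lemma~\ref{lem:six} cover the rest of $E$.
Proposition~\ref{prop:cover} gives the first assertion.

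For the second, we delete one level. If $d_2=1$, delete the level of the empty
class $S_{0,2}$. Otherwise delete level $(i,k)=(2,1)$ of \eqref{eq:axis}, whose
edges $\{u,v\}$ have $u_2\equiv0$ and $v_2\equiv2\pmod4$. Such a $u$ lies in
some $S_{a,0}$, and every point of $S_{a,0}$ is at least two rows away from
$v$. So $v\in N(S_{a,0})$, and the edge is still covered.
\end{proof}

Each new level has a plain meaning: either $\lambda$ vanishes on $S_{a,b}$, or
it is supported on the triangles that meet $S_{a,b}$. We do not claim that the
constant $5$ is optimal, and we have not tested the formulation
computationally.

\subsection{Intersection of formulations}\label{sec:intersection}

Theorem~2 of \citet{HV23} allows different formulations to be used together
without loss of idealness. Its proof takes each LP relaxation to be the convex
hull of integer points $(\e^v,h)$. We make this a hypothesis. It holds for
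independent branching and zig-zag formulations by Lemma~\ref{lem:ideal} and
Appendix~\ref{app:zigzag}, and Appendix~\ref{app:example} shows that
integrality of $h$ alone is not enough. Here $V$ may be any finite set.

\begin{theorem}\label{thm:intersection}
For $t\in\sidx{m}$, let $\Pi^t\subseteq\Delta^V\times\bbR^{q_t}$ be the LP
relaxation of a formulation of $U^t\subseteq\Delta^V$. Suppose that each
$\Pi^t$ is a polytope whose extreme points are integer vectors. Then
\[
\Pi=\{(\lambda,y^1,\dots,y^m):(\lambda,y^t)\in\Pi^t\ \ \forall t\in\sidx{m}\}
\]
is the LP relaxation of an ideal formulation of $\bigcap_tU^t$.
\end{theorem}

\begin{proof}
Validity holds because the systems share only $\lambda$. Put
$H^{t,v}=\{h:(\e^v,h)\in\ext(\Pi^t)\}$ and take a point of $\Pi$. Write each
$(\lambda,y^t)$ as a convex combination of extreme points of $\Pi^t$ and group
the terms by $v$. This gives $y^t=\sum_{v\in\supp(\lambda)}\lambda_vw^{t,v}$
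with $w^{t,v}\in\Conv(H^{t,v})$. Thus
\[
(\lambda,y^1,\dots,y^m)
=\sum_{v\in\supp(\lambda)}\lambda_v\,(\e^v,w^{1,v},\dots,w^{m,v}).
\]
The point indexed by $v$ lies in the convex hull of
$\{\e^v\}\times H^{1,v}\times\dots\times H^{m,v}$, a set of integer points of
$\Pi$. So $\Pi$ is the convex hull of its integer points.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Beale and Tomlin(1970)]{BT}
Beale, E.~M.~L., J.~A. Tomlin. 1970. Special facilities in a general
mathematical programming system for non-convex problems using ordered sets of
variables. \emph{Proceedings of the Fifth International Conference on
Operational Research}, 447--454.

\bibitem[Dobrovoczki and Kis(2025)]{DK}
Dobrovoczki, P., T. Kis. 2025. Optimization techniques for modeling with
piecewise-linear functions. arXiv:2503.10405.

\bibitem[Huchette and Vielma(2019)]{HV19}
Huchette, J., J.~P. Vielma. 2019. A combinatorial approach for small and strong
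formulations of disjunctive constraints. \emph{Mathematics of Operations
Research} \textbf{44}(3) 793--820. arXiv:1607.04803.

\bibitem[Huchette and Vielma(2023)]{HV23}
Huchette, J., J.~P. Vielma. 2023. Nonconvex piecewise linear functions:
Advanced formulations and simple modeling tools. \emph{Operations Research}
\textbf{71}(5) 1835--1856. arXiv:1708.00050 (first posted in 2017; we follow
the numbering of the revised arXiv text).

\bibitem[Lyu et~al.(2023)]{LHH}
Lyu, B., I.~V. Hicks, J. Huchette. 2023. Building formulations for piecewise
linear relaxations of nonlinear functions. arXiv:2304.14542.

\bibitem[Vielma(2018)]{V18}
Vielma, J.~P. 2018. Embedding formulations and complexity for unions of
polyhedra. \emph{Management Science} \textbf{64}(10) 4721--4734.
arXiv:1506.01417.

\bibitem[Vielma et~al.(2010)]{VAN}
Vielma, J.~P., S. Ahmed, G. Nemhauser. 2010. Mixed-integer models for
nonseparable piecewise-linear optimization: Unifying framework and extensions.
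\emph{Operations Research} \textbf{58}(2) 303--315.

\bibitem[Vielma and Nemhauser(2011)]{VN}
Vielma, J.~P., G.~L. Nemhauser. 2011. Modeling disjunctive constraints with a
logarithmic number of binary variables and constraints. \emph{Mathematical
Programming} \textbf{128} 49--72.

\end{thebibliography}

\appendix

\section{A direct proof for the zig-zag formulations}\label{app:zigzag}

\citet[Proposition~3]{HV23} derive their univariate formulations from an
extension of a convex hull theorem of \citet{V18}. The arguments of
Lemmas~\ref{lem:ideal} and~\ref{lem:sign} can replace that theorem.

Let $V=\{0,\dots,d\}$ and $r=\lceil\log_2d\rceil$. For $k\in\sidx{r}$, let
$Z_k$ be the set of odd multiples of $2^{k-1}$ in $\{1,\dots,d-1\}$. These are
the steps at which bit $k$ of the reflected Gray code changes. Define
$c(x)\in\bbZ^r$ by $c_k(x)=|\{z\in Z_k:z\le x\}|$, so that $c(0),\dots,c(d-1)$
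are the integer zig-zag codes.

\begin{proposition}[\citealp{HV23}]
The system
\begin{equation}\label{eq:zz}
\sum_{x=0}^d\lambda_xc(x-1)\le y\le\sum_{x=0}^d\lambda_xc(x),
\qquad(\lambda,y)\in\Delta^V\times\bbZ^r
\end{equation}
is an ideal formulation of the SOS2 constraint. So is the system obtained by
substituting $y=Mw$ with $w\in\{0,1\}^r$, where
$(Mw)_k=w_k+\sum_{\ell>k}2^{\ell-k-1}w_\ell$.
\end{proposition}

\begin{proof}
The extreme points of the relaxation are integral by Lemma~\ref{lem:ideal}. If
$\supp(\lambda)\subseteq\{x,x+1\}$, then $y=c(x)$ is feasible. Suppose instead
that the least and greatest elements $x,x'$ of the support differ by at least
$2$. The proof of Lemma~\ref{lem:sign} gives $k$ and $z$ with $x<z<x'$ and
$Z_k\cap[x,x']=\{z\}$. Row $k$ of \eqref{eq:zz} then yields
\[
0<\lambda(\{z+1,\dots,x'\})\le y_k-c_k(z-1)\le\lambda(\{z,\dots,x'\})<1,
\]
which no integer $y_k$ satisfies.

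The matrix $M$ is integral and triangular with unit diagonal, so the
substitution preserves validity and integrality when $w\in\bbZ^r$. It remains
to check that $w\in\{0,1\}^r$ at each extreme point, since the bounds
$0\le w\le1$ are then implied. At such a point $\lambda=\e^x$, and $y$ is an
integer vector between $c(x-1)$ and $c(x)$. These two vectors are equal or
differ by a unit vector. As $c(-1)=c(0)$ and $c(d)=c(d-1)$, we get $y=c(j)$ for
some $0\le j<d$. Write $j=\sum_{\ell=1}^r\beta_\ell2^{\ell-1}$ in binary. Then
$c_k(j)=\lfloor j/2^{k-1}\rfloor-\lfloor j/2^k\rfloor=(M\beta)_k$, so
$w=\beta$.
\end{proof}

\section{An example where intersection does not preserve idealness}
\label{app:example}

Let $V=\{1,2\}$ and $U^1=U^2=\Delta^V$. Over $\lambda\in\Delta^V$, define
\[
\Pi^1:\ 0\le y^1\le\min\{2\lambda_1,\,2\lambda_2\},
\qquad
\Pi^2:\ 0\le y^2\le\min\{3\lambda_1,\,\tfrac32\lambda_2\}.
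\]
Both are triangles with base $\Delta^V\times\{0\}$ and apex at height $1$. The
apexes lie above $(\frac12,\frac12)$ and $(\frac13,\frac23)$, respectively.
Each is therefore an ideal formulation of $\Delta^V$. However, the point
$\lambda=(\frac12,\frac12)$, $y^1=1$, $y^2=\frac34$ of $\Pi$ is the unique
solution of the tight constraints $\lambda_1+\lambda_2=1$,
$y^1=2\lambda_1=2\lambda_2$ and $y^2=\frac32\lambda_2$. It is thus an extreme
point at which $y^2$ is fractional.

\end{document}
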